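# Approximating All LOT Layers of a Given Shape Takes Exponentially Many Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise orthogonal training (LOT) builds a 1-Lipschitz convolution by running Newton's iteration on an unconstrained kernel. The iteration is its main training cost. Since training is free to choose a well-conditioned kernel, one may hope that a few steps give access to every layer that exact orthogonalization can express. In this paper, we show that this fails in the worst case. Take $c\ge2$ input and output channels, an odd kernel size $k\ge3$, and a suitable image size polynomial in $ck$. We construct an exactly orthogonalized LOT layer such that **every** kernel of the same shape that reproduces it to operator-norm error $c^{-A}$ has condition number $2^{2^{\Omega(ck)}}$. Here $A$ is an absolute constant. Reproducing the layer to a quarter of that error therefore takes $2^{\Omega(ck)}$ Newton steps. With integer weights it takes $2^{\Omega(ck)}$ bits per weight, even if orthogonalization is exact. In particular, $3\times3$ kernels need a number of steps exponential in the width, and two channels need a number exponential in $k$ at constant error. We also prove that $2^{\mathrm{poly}(c,k)}$ steps suffice for every layer at these image sizes and accuracies.

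## 1 Introduction

Orthogonal convolutions are a standard component of networks with deterministic $\ell_2$ robustness certificates [2–6]. The LOT method of Xu, Li and Li [1] obtains one from an unconstrained kernel $V$ as the polar factor $(VV^*)^{-1/2}V$, computed at each frequency by Newton's iteration. Its authors attribute their gains to the expressiveness of this parametrization, and they name the cost of the iteration as its main limitation. They use ten steps, and prove a convergence bound that depends on the conditioning of $V$.

It is easy to find a kernel on which the iteration is slow. Such a kernel does not show that expressiveness is lost, because another kernel may define nearly the same layer. For a fully connected layer this always happens: the orthogonal matrix is its own, perfectly conditioned, parameter. For a convolution, the polar factor usually has much larger support than $V$, so it cannot serve as the parameter. This leads to our question. *How many Newton steps does LOT need to approximate all of its exactly orthogonalized layers, if it may choose the best kernel of the given shape for each?*

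In this work, we show that the answer is exponential. We construct a layer that forces the determinant of any approximating kernel to be small on a sequence of lines in the frequency domain. Up to a polynomial factor, its size on each line is at most the square of its size on the previous line.

**Technical contributions.** Consider $c\ge2$ channels and odd $k\ge3$, and put $M=(k-1)\lfloor c/2\rfloor$. Let the side $n$ of the Fourier grid be a multiple of $2c(k-1)$ that exceeds a fixed polynomial in $ck$.

- We construct a LOT layer for which every kernel of the same shape with operator-norm error at most $c^{-A}$ has condition number at least $n^{2^{M-2}}$ (Theorem 1).
- At error $c^{-A}/4$, we deduce that at least $2^{M-2}\log_2 n$ Newton steps are needed. We also give lower bounds for other bounded polynomial iterations and for the bit length of integer weights. These hold with circular padding and with LOT's zero padding (Corollary 2).
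- We prove an upper bound on the number of steps, which is $2^{\mathrm{poly}(c,k)}$ when $n$ and the inverse error are polynomial in $ck$ (Theorem 3).

## 2 Related Work

**Orthogonal Convolutions.** BCOP [3] and AOC [6] compose small orthogonal kernels. Cayley layers [4] and SOC [5] apply a matrix function to a skew-symmetric convolution. LOT [1] extends the Newton orthogonalization of [7] to convolutions. The time and memory costs of such layers are compared in [8]. Recent work [9] studies a Newton–Schulz iteration projected onto a fixed kernel support. We know of no earlier lower bound on the number of LOT steps that allows the kernel to be chosen freely.

**Polynomial Iterations for the Polar Factor.** Chen and Chow [10] accelerate Newton–Schulz by rescaling. The Polar Express [11] is the optimal composition of odd polynomials of a given degree for singular values in a given interval. These results take the conditioning as an input. We ask what conditioning a layer forces on all of its approximate representations.

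**Large Weights and Repeated Squaring.** Threshold gates on $N$ inputs need $\Theta(N\log N)$ bits per weight in the worst case [12, 13]. Exponentially many bits are needed in Khachiyan's semidefinite program, whose constraints are $x_j\ge x_{j+1}^2$ (see [14]), and for realizing order types [15] and disk graphs [16]. We take the idea of repeated squaring from these examples. In our setting the constraints cannot be written down freely. We can only prescribe polar factors on a Fourier grid, and a competing kernel may deviate from them by far more than the quantities being squared.

## 3 Problem Setup

### 3.1 Convolutions in the Frequency Domain

Let $k=2r+1$. A *kernel of shape $(c,k)$* consists of real $c\times c$ matrices $V_{ab}$ with $|a|,|b|\le r$. We identify it with its symbol
$$V(\theta)=\sum_{|a|,|b|\le r}V_{ab}\,e^{\mathrm i(ax+by)},\qquad \theta=(x,y).$$
On $n\times n$ images with circular padding, the convolution acts by $V(\theta)$ at each *grid point* $\theta\in(2\pi/n)\mathbb Z^2$. The operator norm of a circular convolution is the largest spectral norm of its symbol on the grid. We write $\|\cdot\|_\infty$ for the supremum over all real frequencies.

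For a matrix $X$, let $\sigma_1\ge\dots\ge\sigma_c$ be its singular values and let $|X|=(X^*X)^{1/2}$. If $X$ is invertible, let $\operatorname{polar}(X)=X|X|^{-1}=(XX^*)^{-1/2}X$.

### 3.2 Exact and Finite-Step LOT Layers

Call $V$ *admissible* if it is invertible at every grid point. Its *exact LOT layer* $\Phi(V)$ is the orthogonal convolution with symbol $\operatorname{polar}(V(\theta))$. Its *condition number* is
$$\kappa(V)=\max_{\theta\text{ on the grid}}\frac{\sigma_1(V(\theta))}{\sigma_c(V(\theta))}.$$
Rescaling each frequency separately does not change $\kappa$.

The *$T$-step layer* $\Phi_T(V)$ divides $V(\theta)$ by $\|V(\theta)V(\theta)^*\|_F^{1/2}$ and runs $T$ Newton steps in exact arithmetic. A zero matrix is left unchanged. Each step preserves the singular vectors and applies
$$f(s)=s(3-s^2)/2$$
to the singular values, which stay in $[0,1]$ (see [1, Appendix D]).

**Zero Padding.** LOT pads a $w\times w$ input to side $n=w+2k$, applies a circular layer $X$, and crops the output. The resulting operator is $\Pi X\Pi$, where $\Pi$ projects onto a $w\times w$ window.

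## 4 A Layer That Forces Repeated Squaring

We begin with an informal picture. Near the crossing of two frequency lines $u=0$ and $v=0$, suppose that a real symbol looks like
$$\begin{pmatrix}v+X_{11}&X_{12}\\X_{21}&u+X_{22}\end{pmatrix}$$
with $X$ small. If its polar factor at the crossing is close to $I$, then $\|X\|=O(|X_{11}|+|X_{22}|)$. On the line $u=0$ the determinant is $X_{22}v+\det X$. If this keeps one sign for $|v|\le1$, then $|X_{22}|\le|\det X|\le\|X\|^2$. Together these give $|X_{22}|=O(|X_{11}|^2)$. Both hypotheses can be read from a coarse approximation of the polar factors. We now build a layer with a chain of such crossings.

### 4.1 The Base Kernel

Let $c\ge2$, $r\ge1$ and $m=cr$, and let $n$ be a multiple of $4m$. For $1\le i\le c$, put
$$\tau_i=\frac{(2i-1)\pi}{2c},\qquad p_i(x)=2\cos rx-2\cos\tau_i,\qquad \Lambda_i(x,y)=p_i(x)p_i(y).$$
The base kernel is $G\Lambda$, where
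$$\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_c),\qquad G=I+\frac{\mathbf 1\mathbf 1^\top}{100c}.$$
The factor $G$ couples the channels, so that a competing kernel cannot rescale them separately.

**Fact 1.** We have $\prod_ip_i(x)=2\cos mx$ and $|p_i|\le4$. The zeros of the $p_i$ are simple and partition the odd multiples of $\pi/2m$. Each $p_i$ has $r$ zeros in $(0,\pi)$, and $2r/c\le|p_i'|\le2r$ at its zeros. At any multiple of $\pi/2m$, either $p_i=0$ or $|p_i|\ge c^{-2}$.

*Proof.* The product formula is the factorization of the Chebyshev polynomial of degree $c$, evaluated at $\cos rx$. At a zero, $|p_i'|=2r\sin\tau_i$, and $\sin\tau_i\ge1/c$. At a multiple of $\pi/2m$, the value $|p_i|$ is four times the modulus of a product of two sines of multiples of $\pi/4c$. Each such sine is zero or has modulus at least $1/2c$. ∎

The *lines of channel $i$* are $\{x=\zeta\}$ and $\{y=\zeta\}$ with $p_i(\zeta)=0$. A frequency is *regular* if it lies on no line. Let $\mathcal B$ be the set of the $2m$ multiples of $\pi/m$ modulo $2\pi$.

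### 4.2 The Chain of Lines

Put $c'=2\lfloor c/2\rfloor$ and $M=c'r$. For $1\le j\le M$, let $\chi(j)\in\{1,\dots,c'\}$ be congruent to $j$ modulo $c'$. Choose distinct $\alpha_1,\dots,\alpha_M\in(0,\pi)$ with $p_{\chi(j)}(\alpha_j)=0$.

Write $(u_j,v_j)=(x,y)$ for odd $j$ and $(u_j,v_j)=(y,x)$ for even $j$. Define
$$L_j=\{u_j=\pm\alpha_j\},\qquad C_j=L_{j-1}\cap L_j\quad(j\ge2).$$
Thus $L_j$ is a pair of parallel lines, and $C_j$ consists of four grid points. Consecutive pairs are perpendicular and belong to different channels.

**Proposition 1 (The hard layer).** For every $\varepsilon>0$ there is an admissible kernel $V^\star$ of shape $(c,k)$ such that $W=\Phi(V^\star)$ has a real symbol with the following properties.

- **(P1)** At regular grid points, $\|W-\operatorname{polar}(G\Lambda)\|\le\varepsilon$.
- **(P2)** For $2\le j\le M$, at each point of $C_j$, the matrix $W$ is within $1/20$ of a diagonal matrix with entries $\pm1$.
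- **(P3)** For each $2\le j\le M$, the quantity
$$\det W\cdot\frac{\cos mv_j}{\cos v_j-\cos\alpha_{j-1}}$$
has the same sign at all points of $L_j$ with $v_j\in\mathcal B$.

*Proof.* All one-variable functions below are real polynomials in the cosine of their argument. Factor $p_{\chi(j)}=q_j\ell_j$, where $q_j(t)$ is a multiple of $\cos t-\cos\alpha_j$ and $\ell_j(\alpha_j)=1$. Then $\ell_j$ has degree $r-1$ and vanishes at the zeros of $p_{\chi(j)}$ other than $\pm\alpha_j$.

Fix $j\ge2$, and abbreviate $i=\chi(j)$, $i'=\chi(j-1)$ and $(u,v)=(u_j,v_j)$. For $j<M$, let $\psi_j$ have degree one, with $\psi_j(\alpha_{j-1})=1$ and $\psi_j(\alpha_{j+1})=0$. Put $\psi_M=1$. Define $g_j$ by
$$p_{i'}(\alpha_j)\,q_{j-1}(v)\,g_j(v)+\ell_{j-1}(v)\psi_j(v)^2=\frac{p_i(v)}{p_i(\alpha_{j-1})}.\tag{1}$$
The two terms without $g_j$ agree at $v=\alpha_{j-1}$, so $g_j$ is a polynomial of degree at most $r$. For $j<M$, evaluating (1) at $\alpha_{j+1}$ gives $g_j(\alpha_{j+1})\ne0$. Put $g_1=1$.

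For parameters $\delta_j>0$, let $E_1=\delta_1^2\ell_1(x)e_1e_1^\top$ and
$$E_j=\ell_j(u)\Big[\delta_j\,\ell_{j-1}(v)\psi_j(v)\,(e_ie_{i'}^\top-e_{i'}e_i^\top)+\delta_j^2\,g_j(v)\,e_ie_i^\top\Big].$$
Each $F_j=\Lambda+E_1+\dots+E_j$ is a kernel of shape $(c,k)$ with a real symbol. We set $F_0=\Lambda$.

*Earlier terms do not disturb later lines.* Row and column $\chi(j)$ of $F_{j-1}$ vanish on $L_j$. This is clear for $\Lambda$. Every entry of an earlier $E_l$ in that row or column contains a factor $\ell_a(u_a)$ with $a<j$ and $\chi(a)=\chi(j)$. Since $c'$ is even, $u_a=u_j$, so this factor vanishes on $L_j$.

*The determinant on $L_j$.* Let $B$ be $F_{j-1}$ with row and column $i$ deleted. Let $B'$ be $B$ with row and column $i'$ deleted, with $\det B'=1$ if $c=2$. On $L_j$, cofactor expansion gives
$$\det F_j=\delta_j^2\big[g_j\det B+\ell_{j-1}^2\psi_j^2\det B'\big].\tag{2}$$
When $\delta_1=\dots=\delta_{j-1}=0$, equation (1) shows that the bracket equals
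$$\frac{\ell_{j-1}(v)p_i(v)}{p_i(\alpha_{j-1})}\prod_{l\ne i,i'}p_l(\alpha_j)p_l(v).$$
By Fact 1, this is a nonzero constant times $\cos(mv)/(\cos v-\cos\alpha_{j-1})$. It does not vanish on $\mathcal B$, so its signs there persist for all sufficiently small parameters.

*The matrix on $C_j$.* Here $E_{j-1}=\xi e_{i'}e_{i'}^\top$ with $\xi=\delta_{j-1}^2g_{j-1}(\alpha_j)\ne0$. Hence $F_j$ is block diagonal. Its block on the channels $(i',i)$ is
$$X=\begin{pmatrix}\xi&-\delta_j\\ \delta_j&\delta_j^2g_j(\alpha_{j-1})\end{pmatrix},$$
and its other block is a small perturbation of an invertible diagonal matrix. For small $\xi$ we have $\det X=\delta_j^2(1+\xi g_j(\alpha_{j-1}))>0$. The polar factor of a real $2\times2$ matrix with positive determinant is the rotation through the angle of the vector $(X_{11}+X_{22},\,X_{21}-X_{12})$. It therefore tends to $\operatorname{sign}(\xi)I$ as $\delta_j\to0$ with $\xi$ fixed.

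*Choice of parameters.* First fix a common upper bound on all $\delta_j$, small enough that:

- $GF_M$ satisfies (P1) strictly;
- the brackets in (2) have the signs found above;
- on each $C_j$, we have $\det X>0$, and the polar factor of the other block is within $1/100$ of a diagonal sign matrix.

Then choose $\delta_1,\delta_2,\dots$ in order. Take $\delta_j$ so small that $\operatorname{polar}(F_j)$ is strictly within $1/50$ of a diagonal sign matrix on $C_j$, and that the conditions already obtained on earlier lines and crossings persist. This is possible because they are finitely many open conditions. Finally, let $F=F_M+\delta I$, with $\delta$ small enough to preserve all conditions and chosen so that $F$ is admissible. Put $V^\star=GF$.

Properties (P1) and (P3) now hold, since $\det G>0$. For (P2) we use a relative perturbation argument of the kind introduced by Li [17]. At a grid point write $F=QU$ and $GF=Q'U'$, with $Q,Q'$ positive definite and $U,U'$ orthogonal. Let $R=U'U^\top$. Then $Q'R=GQ$ and $RQ=Q'G^{-1}$, so
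$$Q'(R-I)+(R-I)Q=(G-I)Q+Q'(G^{-1}-I).$$
Comparing entries in eigenbases of $Q'$ and $Q$ gives
$$\|R-I\|_F\le\|G-I\|_F+\|G^{-1}-I\|_F\le1/50.$$
This proves (P2). ∎

*Remark.* The small parameters make $V^\star$ badly conditioned. The main task is to show that no other kernel of the same shape avoids this.

## 5 Theoretical Analysis

### 5.1 Lower Bounds on Conditioning, Steps and Precision

**Theorem 1 (Every approximate representation is ill-conditioned).** There is an absolute constant $A$ with the following property. Let $c\ge2$, $k=2r+1\ge3$, $m=cr$ and $M=(k-1)\lfloor c/2\rfloor$. Let $n\ge m^A$ be a multiple of $4m$, let $\varepsilon=c^{-A}$, and let $W$ be the exact LOT layer of Proposition 1. Every admissible kernel $V$ of shape $(c,k)$ with $\|\Phi(V)-W\|\le\varepsilon$ satisfies
$$\kappa(V)\ge n^{2^{M-2}}.$$

**Definition 1 (Bounded polynomial iteration).** At each frequency, such a method divides $V(\theta)$ by a positive number that is at least $\|V(\theta)\|$. It then applies to the singular values an odd polynomial $q$ with $0\le q\le2$ on $[0,1]$. The divisor and $q$ may depend on the kernel and the frequency. If $q$ is evaluated with linear combinations, adjoints and $N$ matrix products, its degree is at most $2^N$.

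**Corollary 2 (Cost of expressing $W$).** In the setting of Theorem 1, let $V$ have shape $(c,k)$.

1. If $\|\Phi_T(V)-W\|\le\varepsilon/4$, then $T\ge2^{M-2}\log_2n$.
2. If a bounded polynomial iteration with at most $N$ products per frequency maps $V$ to a layer within $\varepsilon/4$ of $W$, then $N\ge2^{M-3}\log_2n-1$.
3. If $V$ is admissible, has integer entries of modulus at most $2^b$, and $\|\Phi(V)-W\|\le\varepsilon/4$, then
$$b\ge\frac{2^{M-2}\log_2n}{cn}-\log_2(ck^2).$$

The same conclusions hold if the error is measured between the zero-padded versions of the two layers.

### 5.2 Upper Bound

**Theorem 3 (Exponentially many steps suffice).** Let $c\ge1$, let $k\ge3$ be odd, and let $n\ge k$ and $0<\varepsilon<1/2$. For every exact LOT layer $W$ of shape $(c,k)$, there is a kernel $V$ of the same shape with $\|\Phi_T(V)-W\|\le\varepsilon$ for some
$$T\le\big(2^{c^2}n\big)^{O(c^2k^2)}\log(1/\varepsilon).$$

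We prove Theorem 1 and Corollary 2 in Appendix A, and Theorem 3 in Appendix B.

**Discussion.** Take the smallest $n$ allowed by Theorem 1, which is polynomial in $ck$. At error $c^{-A}/4$, the worst-case number of steps then lies between $2^{\Omega(ck)}$ and $2^{\mathrm{poly}(c,k)}$. For $3\times3$ kernels and even $c$ it is at least $2^{c-2}\log_2n$. For two channels the error is an absolute constant, and the number lies between $2^{k-3}\log_2n$ and $2^{O(k^2\log k)}$. Replacing Newton's iteration by an exact singular value decomposition leaves the precision barrier in part 3 of Corollary 2.

The assumptions $c\ge2$ and $k\ge3$ are necessary. With one channel, LOT's normalization already returns the polar factor. With $k=1$, one can take $V=W$. The latter choice works whenever $W$ is itself an orthogonal $k\times k$ kernel, so the observation in [1] that LOT represents all such kernels is unaffected.

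Our lower bounds concern worst-case expressiveness in operator norm. They do not apply to competitors with larger kernels or more channels, and we have not optimized $A$. They also do not say that ten steps are too few for the networks trained in [1]. In exact arithmetic every $\Phi_T(V)$ is 1-Lipschitz, so certificates remain valid for every $T$.

## 6 Conclusion

We have constructed an exact LOT layer that forces doubly exponential conditioning on every kernel of the same shape that approximates it to error $c^{-A}$, on a grid of polynomial size. No choice of such a kernel, per-frequency rescaling or bounded polynomial iteration recovers the full expressiveness of LOT at polynomial cost. It remains open to find the exact exponent, to obtain an error independent of $c$, and to decide whether slightly larger kernels always remove the barrier.

## A Proof of Theorem 1 and Corollary 2

We first give two interpolation estimates. We then show that any competing kernel is close to a multiple of $G\Lambda$, and finally derive the squaring inequality.

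We use two classical inequalities. Bernstein's inequality states that $\|g'\|_\infty\le s\|g\|_\infty$ for a trigonometric polynomial of degree at most $s$. It extends to matrix values by testing against unit vectors. The Araki–Yamagami inequality [18] states that $\big\||X|-|Y|\big\|_F\le\sqrt2\,\|X-Y\|_F$.

### A.1 Interpolation

**Lemma 1.**

(a) Let $p(x)=2\cos sx-2\cos\tau$ with $0<\tau<\pi$. Let $g$ be a trigonometric polynomial of degree at most $s$ with $|g|\le\mu$ at the zeros of $p$. Then
$$|g(x)p(x')-g(x')p(x)|\le\frac{6s\mu\,|x-x'|}{\sin\tau}.$$

(b) Let $g$ have degree at most $m$, and let $\alpha\in(0,\pi)$ satisfy $\cos m\alpha=0$. Suppose that, for one common choice of sign, the numbers
$$z_\beta=\pm\frac{g(\beta)\cos m\beta}{\cos\beta-\cos\alpha},\qquad\beta\in\mathcal B,$$
satisfy $\operatorname{Re}z_\beta\ge|z_\beta|/2$. Then $\|g\|_\infty\le17m^2\max\{|g(\alpha)|,|g(-\alpha)|\}$.

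*Proof.* If $p$ has degree $s$ and $2s$ simple real zeros $\zeta$ per period, and $g$ has degree at most $s$, then
$$\frac{g(x)}{p(x)}=a+\sum_\zeta\frac{g(\zeta)}{2p'(\zeta)}\cot\frac{x-\zeta}2\tag{3}$$
for a constant $a$. Indeed, $g/p$ minus the sum is a rational function of $e^{\mathrm ix}$ with no pole on the Riemann sphere.

(a) Apply (3) to $p'$ and differentiate. This gives
$$\sum_\zeta\frac{p(x)^2}{\sin^2\frac{x-\zeta}2}=4(p'^2-pp'')\le48s^2.$$
Subtracting (3) at $x'$ from (3) at $x$ gives
$$g(x)p(x')-g(x')p(x)=\sin\frac{x'-x}2\sum_\zeta\frac{g(\zeta)}{2p'(\zeta)}\cdot\frac{p(x)}{\sin\frac{x-\zeta}2}\cdot\frac{p(x')}{\sin\frac{x'-\zeta}2}.$$
Now use $|p'(\zeta)|=2s\sin\tau$ and Cauchy–Schwarz.

(b) Use (3) with $p(x)=\sin mx$, whose zero set is $\mathcal B$. Put $\Sigma=\sum_\beta|g(\beta)|$. Subtract the formulas at $\alpha$ and $-\alpha$, and use
$$\cot\frac{\alpha-\beta}2+\cot\frac{\alpha+\beta}2=\frac{2\sin\alpha}{\cos\beta-\cos\alpha}.$$
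Since $|\sin m\alpha|=1$ and $\sin\alpha\ge1/m$, we obtain
$$|g(\alpha)+g(-\alpha)|=\frac{\sin\alpha}m\Big|\sum_\beta z_\beta\Big|\ge\frac{\Sigma}{4m^2}.$$
Also $|\sin mx\,\cot\frac{x-\beta}2|\le2m$, so $|g(x)-a\sin mx|\le\Sigma$ for all $x$. Hence $\|g\|_\infty\le|a|+\Sigma\le|g(\alpha)|+2\Sigma$, and the claim follows. ∎

### A.2 Rigidity

From now on $V$ satisfies the hypotheses of Theorem 1. Write
$$U=\operatorname{polar}(V),\qquad D=\det V,\qquad h=2\pi/n,\qquad \eta=\varepsilon+m^2/n.$$
The function $D$ is a trigonometric polynomial of degree at most $m$ in each variable.

The notation $O^*(\eta)$ denotes a quantity of norm at most $c^C\eta$, where $C$ is an absolute constant independent of $A$. Only finitely many such constants occur. Since $\eta\le2c^{2-A}$, all these quantities are as small as we wish when $A$ is large.

Unitary matrices at distance at most $\varepsilon$ have determinants at distance at most $c\varepsilon$. Therefore
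$$\operatorname{Re}(D\det W)\ge|D|/2\quad\text{at every grid point.}\tag{4}$$
For the same reason, (P1) gives $\det W=\operatorname{sign}\det\Lambda$ at regular grid points.

**Lemma 2.** After multiplying $V$ by a positive constant, we have $\|V-G\Lambda\|_\infty=O^*(\eta)$, and $|D|\le400m/n$ on all lines.

*Proof.* Initially normalize $\|V\|_\infty=1$. Put $H=G^{-1}V$ and $\Delta=\|D\|_\infty$.

*Step 1: the determinant has the right shape.* Take a point $(\zeta,y)$ on a line $x=\zeta$. Choose a grid value $y'$ within $h$ of $y$ with $\cos my'\ne0$. The points $\theta^\pm=(\zeta\pm h,y')$ are regular, and $\det\Lambda=4\cos mx\cos my$ has opposite signs at them. By (4) and Bernstein's inequality,
$$|D(\theta^+)|\le2|D(\theta^+)-D(\theta^-)|\le4mh\Delta.$$
The same argument applies with the coordinates exchanged. Hence
$$|D|\le6mh\Delta\quad\text{on all lines.}\tag{5}$$
Apply Lemma 1(a) with $s=m$, $\tau=\pi/2$ and $x'=0$, once in each variable. We get
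$$D(x,y)=D(0,0)\cos mx\cos my+\Delta\cdot O^*(\eta).\tag{6}$$

*Step 2: channel $i$ nearly vanishes on its lines.* Let $\theta^0$ lie on a line of channel $i$, with its other coordinate in $\mathcal B$. Let $\theta^\pm$ be its two neighbouring grid points across the line. Put
$$Q_\pm=\operatorname{polar}(G\Lambda(\theta^\pm)),\qquad P_0=|G\Lambda(\theta^0)|,\qquad P=|V(\theta^0)|.$$
By (P1), $\|U(\theta^\pm)-Q_\pm\|\le2\varepsilon$. The Bernstein and Araki–Yamagami inequalities then give
$$Q_\pm P_0=G\Lambda(\theta^0)+O^*(\eta),\qquad Q_\pm P=V(\theta^0)+O^*(\eta).\tag{7}$$

Let $R=Q_-^\top Q_+$. By Fact 1, $P_0e_i=0$ and $P_0\succeq c^{-4}I$ on $e_i^\perp$. The first relation in (7) therefore gives $Re_l=e_l+O^*(\eta)$ for $l\ne i$. Since $R$ is real orthogonal with determinant $-1$,
$$R=I-2e_ie_i^\top+O^*(\eta).$$
The second relation gives $(R-I)P=O^*(\eta)$, so $e_i^\top P$ and $Pe_i$ are $O^*(\eta)$. In particular, $H(\theta^0)e_i=O^*(\eta)$.

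For the row, put $z=Q_+e_i$. By (7), both $z^\top G\Lambda(\theta^0)$ and $z^\top GH(\theta^0)$ are $O^*(\eta)$. The first estimate and $\|Gz\|\ge1$ imply $z^\top G=\mu e_i^\top+O^*(\eta)$ with $|\mu|\ge1/2$. The second then gives
$$e_i^\top H(\theta^0)=O^*(\eta).\tag{8}$$

Every point of the line is within $\pi/2m$ of such a point $\theta^0$. Since $r\pi/2m\le\pi/4<1$, Bernstein's inequality extends the column estimate:
$$He_i=O^*(\eta)\quad\text{on all lines of channel }i.\tag{9}$$

*Step 3: locally, $V$ is a multiple of the base kernel.* For $\omega\in(2\pi/r)\mathbb Z^2$, consider the cell $\omega+[-\pi/r,\pi/r]^2$. Its centre is a regular grid point, and $\Lambda(\omega)=\Lambda(0)$. Apply Lemma 1(a) with $p=p_i$ to the entries of $He_i$, once in each variable. By (9), on this cell
$$H=Y\Lambda+O^*(\eta),\qquad Y=H(\omega)\Lambda(0)^{-1}.$$
Equation (8) at the points $\omega+(\tau_i/r,0)$ shows that $Y=d+O^*(\eta)$ for a diagonal matrix $d$.

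Let $P_1=|G\Lambda(0)|$. By (P1),
$$|V(\omega)|=U(\omega)^*V(\omega)=P_1d+O^*(\eta).$$
The left side is positive semidefinite, and $(P_1)_{ii}\ge c^{-4}$. We may therefore take $d$ real and nonnegative, at the cost of another $O^*(\eta)$ error. Since the left side is Hermitian, $P_1d-dP_1=O^*(\eta)$, and hence $P_1^2d-dP_1^2=O^*(\eta)$.

Every entry of $P_1^2=\Lambda(0)G^2\Lambda(0)$ is at least $c^{-9}/50$. Thus all diagonal entries of $d$ agree up to $O^*(\eta)$. So there is $t_\omega\ge0$ with
$$V=t_\omega G\Lambda+O^*(\eta)\quad\text{on the cell of }\omega.\tag{10}$$

*Step 4: the multiples agree.* The cells cover all frequencies, and $\|G\Lambda\|_\infty\le17$. Hence $\max_\omega t_\omega\ge1/20$. Rescale $V$ so that this maximum is $1$. Estimate (10) remains valid, and (5) and (6) are unaffected by scaling. Now $V(\omega)=G\Lambda(0)(t_\omega I+O^*(\eta))$, so
$$D(\omega)=4\det G\cdot\big(t_\omega^c+O^*(\eta)\big).$$
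By (6), $\Delta\le2|D(0)|$ and $D(\omega)=D(0)(1+O^*(\eta))$. Comparing with a cell where $t_\omega=1$ gives $|D(0)|\le5$, and $t_\omega^c=1+O^*(\eta)$ for every $\omega$. Since $t_\omega^c\le t_\omega\le1$, the first claim follows from (10). The second follows from (5) and $\Delta\le10$. ∎

We keep this normalization, which changes neither $\Phi(V)$ nor $\kappa(V)$.

**Fact 2.** On each $C_j$, the singular values of $V$ satisfy $\sigma_1\cdots\sigma_{c-2}\ge1/8$, where an empty product is $1$. At the point $(u_M,v_M)=(\alpha_M,0)$ they satisfy $\sigma_1\cdots\sigma_{c-1}\ge1/2$.

*Proof.* At these points the nonzero entries of $\Lambda$ have modulus at least $c^{-4}$. By Lemma 2 and $G\succeq I$, we have $\sigma_l(V)\ge(1-O^*(\eta))\sigma_l(\Lambda)$ for $l\le\operatorname{rank}\Lambda$. So each product is at least half the corresponding product for $\Lambda$.

At a zero $\alpha$ of $p_i$, Fact 1 gives $\prod_{l\ne i}|p_l(\alpha)|=2m/|p_i'(\alpha)|\ge2$. Removing one more factor leaves at least $1/2$. Also $\prod_{l\ne i}p_l(0)=2/p_i(0)\ge1/2$. The two products for $\Lambda$ are therefore at least $1/4$ and $1$. ∎

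### A.3 The Squaring Inequality

Let $\lambda_j=\max_{L_j}|D|$, with the maximum taken over all real frequencies on $L_j$. In the next lemma the approximation error enters only through a multiplicative factor. This is why the bound remains useful when $\lambda_j$ is far smaller than $\varepsilon$.

**Lemma 3.** There is an absolute constant $C\ge1$, independent of $A$, such that
$$\lambda_j\le m^C(\lambda_{j-1}^2+\lambda_j^2)\qquad(2\le j\le M).$$

*Proof.* Fix a point of $C_j$, and write $i=\chi(j)$, $i'=\chi(j-1)$ and $(u,v)=(u_j,v_j)$. Let $S$ be the diagonal sign matrix from (P2). At this point $\partial_v\Lambda_i=\partial_u\Lambda_{i'}=0$. By Fact 1, $|\partial_u\Lambda_i|$ and $|\partial_v\Lambda_{i'}|$ are at least $r/c^3$. We can therefore choose a derivative $\partial=a\partial_u+b\partial_v$, with $|a|,|b|\le c^3/r$, such that
$$\partial\Lambda_i=S_{ii},\qquad\partial\Lambda_{i'}=S_{i'i'}.$$
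Define a diagonal matrix $Z$ by $Z_{ii}=Z_{i'i'}=0$ and $Z_{ll}=(S_{ll}-\partial\Lambda_l)/\Lambda_l$ for the other $l$. Then $\|Z\|\le c^{O(1)}$ and $\partial\Lambda+\Lambda Z=S$. Lemma 2 and Bernstein's inequality give
$$\partial V+VZ=GS+O^*(\eta).$$
We have $\|U-S\|\le1/20+\varepsilon$ and $\|G-I\|=1/100$. Hence $B=U^*(\partial V+VZ)$ satisfies $\|B-I\|\le1/2$.

Jacobi's formula gives the exact identity
$$\partial D+D\operatorname{tr}Z=D\operatorname{tr}\big(V^{-1}(\partial V+VZ)\big)=D\operatorname{tr}\big(|V|^{-1}B\big).$$
Since $|V|^{-1}$ is positive definite, the last trace has modulus at least $\frac12\operatorname{tr}|V|^{-1}\ge1/(2\sigma_c)$. Thus
$$\sigma_1\cdots\sigma_{c-1}\le2|\partial D|+2|D|\,|\operatorname{tr}Z|.$$
The derivative $\partial_v$ is along $L_j$, and $\partial_u$ is along $L_{j-1}$. Bernstein's inequality on these lines gives $|\partial_vD|\le m\lambda_j$ and $|\partial_uD|\le m\lambda_{j-1}$. Consequently,
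$$\sigma_1\cdots\sigma_{c-1}\le c^{O(1)}(\lambda_{j-1}+\lambda_j).$$
Using $\sigma_c\le\sigma_{c-1}$ and Fact 2, we obtain
$$|D|\le\frac{(\sigma_1\cdots\sigma_{c-1})^2}{\sigma_1\cdots\sigma_{c-2}}\le c^{O(1)}(\lambda_{j-1}^2+\lambda_j^2)\quad\text{on }C_j.\tag{11}$$

By (P3) and (4), the restriction of $D$ to either line of $L_j$ satisfies the hypothesis of Lemma 1(b) with $\alpha=\alpha_{j-1}$. Hence $\lambda_j\le17m^2\max_{C_j}|D|$. Combining this with (11) and $c\le m$ proves the lemma. ∎

### A.4 Proofs of the Lower Bounds

*Proof of Theorem 1.* Put $K=m^C\ge2$. By Lemma 2, for large $A$,
$$2K\lambda_j\le800\,m^{C+1}/n\le n^{-1/2}\qquad\text{for all }j.$$
In particular, $K\lambda_j^2\le\lambda_j/2$. Lemma 3 therefore gives $2K\lambda_j\le(2K\lambda_{j-1})^2$. Iterating,
$$4\lambda_M\le2K\lambda_M\le n^{-2^{M-2}}.$$
At the grid point $(u_M,v_M)=(\alpha_M,0)$, Fact 2 gives $\sigma_c\le2\lambda_M$ and $\sigma_1\ge1/2$. Hence $\kappa(V)\ge1/(4\lambda_M)\ge n^{2^{M-2}}$. ∎

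*Proof of Corollary 2.* We first remove the cropping. A circular convolution $X$ has unit top singular vectors $a,b$ that are plane waves, with $Xb=\|X\|a$ and $X^*a=\|X\|b$. Each has squared norm $\nu=1-w^2/n^2\le4k/n$ outside the window. Hence
$$\langle\Pi a,X\Pi b\rangle=(1-2\nu)\|X\|+\langle(I-\Pi)a,X(I-\Pi)b\rangle.$$
It follows that $\|\Pi X\Pi\|\ge(1-3\nu)\|X\|\ge\|X\|/2$ for large $A$. Apply this to the difference of the two layers. In every case of the corollary, the circular layers differ by at most $\varepsilon/2$.

In parts 1 and 2, the output at each frequency has the singular vectors of $V(\theta)$, and its singular values are within $\varepsilon/2$ of $1$. Thus $V$ is admissible and $\|\Phi(V)-W\|\le\varepsilon$. So Theorem 1 applies in all three parts. Write $\kappa=\kappa(V)\ge n\ge8$.

1. At some frequency, a normalized singular value is at most $1/\kappa$. Since $f(s)\le3s/2$, we have $1/2\le(3/2)^T/\kappa$. Hence $T\ge\log_{3/2}(\kappa/2)\ge\log_2\kappa$.

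2. Again some normalized singular value is at most $1/\kappa$. Markov's inequality on $[-1,1]$ gives $|q'|\le2(\deg q)^2\le2\cdot4^N$. As $q(0)=0$, we have $1/2\le2\cdot4^N/\kappa$. Hence $N\ge\frac12\log_2\kappa-1$.

3. Put $\Gamma=ck^22^b$, so that $\|V\|_\infty\le\Gamma$. At a grid point, $\det V$ is a nonzero algebraic integer in $\mathbb Q(e^{2\pi\mathrm i/n})$. It has at most $n$ conjugates, each a value of $\det V$ on the grid and so of modulus at most $\Gamma^c$. Their product is a nonzero integer. Hence $|\det V|\ge\Gamma^{-c(n-1)}$, and $\sigma_1/\sigma_c\le\sigma_1^c/|\det V|\le\Gamma^{cn}$. Taking logarithms gives the claim. ∎

## B Proof of Theorem 3

We use the following form of quantifier elimination over the reals [19, Theorem 14.16]. Consider an existential formula with $a\ge1$ quantified variables and $a'\ge1$ free variables. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients of at most $b$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(a)}$ and integer coefficients of $b\,d^{O(aa')}$ bits.

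**Lemma 4.** In the setting of Theorem 3, there is an admissible kernel $V$ of shape $(c,k)$ with $\|\Phi(V)-W\|\le\varepsilon/2$ and
$$\log\kappa(V)\le\big(2^{c^2}n\big)^{O(c^2k^2)}\log(1/\varepsilon).$$

*Proof.* Choose a power of two $\rho\in(\varepsilon/8,\varepsilon/4]$. Round each $W(\theta)$ to a matrix $\widetilde W(\theta)$ within $\rho$ in Frobenius norm, using dyadic real and imaginary parts of $O(\log(c/\varepsilon))$ bits.

Let $\Psi(X,Y,\rho,s)$ assert that there are complex $c\times c$ matrices $U,B$ with
$$U^*U=I,\qquad X=U(sI+B^*B),\qquad\|U-Y\|_F^2\le\rho^2.$$
For $s>0$, this says that $\sigma_c(X)\ge s$ and $\|\operatorname{polar}(X)-Y\|_F\le\rho$. Eliminating $U$ and $B$ gives polynomials of degree $2^{O(c^2)}$ with coefficients of $2^{O(c^4)}$ bits.

Let $J$ be the set of $s>0$ for which some kernel $V$ of shape $(c,k)$, with sum of squared entries at most $1$, satisfies $\Psi(V(\theta),\widetilde W(\theta),\rho,s)$ at all grid points. The set $J$ is nonempty because $W$ is an exact LOT layer. It is bounded because $\|V\|_\infty\le k$.

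Introduce two variables for the real and imaginary parts of $\zeta=e^{2\pi\mathrm i/n}$. They are determined by $\zeta^n=1$ and a rational rectangle with $O(\log n)$ bits. The real and imaginary parts of each $V(\theta)$ are integer polynomials of degree at most $n$ in these variables and the kernel entries. Substitute them into the quantifier-free form of $\Psi$ and clear denominators. This describes $J$ by an existential formula with $c^2k^2+2$ quantified variables, degree $2^{O(c^2)}n$, and coefficients of $2^{O(c^4)}n\log(1/\varepsilon)$ bits.

A second elimination describes $J$ by signs of univariate integer polynomials with coefficients of at most
$$b^\star=\big(2^{c^2}n\big)^{O(c^2k^2)}\log(1/\varepsilon)$$
bits. The positive number $\sup J$ is a boundary point of $J$, so it is a root of one of these polynomials that is not identically zero. Cauchy's root bound gives $\sup J\ge2^{-b^\star-1}$.

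Take $s\in J$ with $s\ge2^{-b^\star-2}$. A corresponding kernel has $\kappa(V)\le k\,2^{b^\star+2}$ and $\|\Phi(V)-W\|\le2\rho\le\varepsilon/2$. ∎

*Proof of Theorem 3.* Take $V$ from Lemma 4. After LOT's normalization, all singular values lie in $[1/(c\kappa(V)),1]$. We have $f(s)\ge11s/8$ on $[0,1/2]$ and $1-f(s)^2\le(1-s^2)^2$ on $[0,1]$. Hence $T=O(\log(c\kappa(V)/\varepsilon))$ steps give $\|\Phi_T(V)-\Phi(V)\|\le\varepsilon/2$. The triangle inequality and the bound on $\kappa(V)$ complete the proof. ∎
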